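# Duality structure gradient descent in the Euclidean norm: faster rates and the exact sample cost of depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duality structure gradient descent (DSGD) trains a $K$-layer network without assuming a Lipschitz gradient. Its guarantee, however, is stated in a parameter-dependent norm, and its stochastic version has a noise floor. We give guarantees at every accuracy $\varepsilon$ for the Euclidean gradient, with no assumption on the iterates. A variance-reduced layer-wise method reads $\tilde O(\varepsilon^{-2K})$ training examples and evaluates $\tilde O(\varepsilon^{-3K})$ single-example gradients, however large the training set is. The first exponent is optimal: for a tanh network of width two, the minimax number of examples is $\Theta(\varepsilon^{-2K})$. For batch training with smooth activations we improve the best known bound from $O(\varepsilon^{-2K})$ to $\tilde O(\varepsilon^{-4K/3})$ passes over the data. We also show that the earlier bound is tight for the method it concerns.

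## 1 Introduction

The training loss $f=\frac1m\sum_{i=1}^m f_i$ of a multi-layer network has no global smoothness constant, and its stochastic gradients have no global variance bound. Both grow with the weights. Flynn [5] dealt with this by measuring steps and derivatives in a norm $\|\cdot\|_w$ that depends on the weights $w$.

His main theorem [5, Theorem 3.5, applied to networks in Theorem 4.10] bounds the expected time for DSGD to reach $\|Df(w)\|_w\le\eta$, provided that $\eta^2$ exceeds a multiple of the variance. Enlarging the batches to meet this condition costs order $\eta^{-4}$ examples. He asks whether the stochastic bound can be improved, and when a guarantee in the local norms implies one in a fixed norm. The second question matters because the local norm of a derivative can be small merely because the weights are large.

The best fixed-norm guarantee we know for general $K$-layer networks is due to Mu and Klabjan [14]. They show that full-batch gradient descent reaches a Euclidean gradient of size $\varepsilon$ in $O(\varepsilon^{-2K})$ steps, and they leave open whether the deterioration with depth is fundamental.

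Given an initial point $w(1)$, call $w$ an **$\varepsilon$-solution** if
$$|\nabla f(w)|\le\varepsilon\qquad\text{and}\qquad f(w)\le f(w(1)),$$
where $|\cdot|$ is the Euclidean norm. The second condition excludes trivial answers, since $w=0$ is stationary for every tanh network without biases and with $K\ge2$. A **local $\eta$-solution** is defined in the same way, with $\|Df(w)\|_w\le\eta$ as the first condition. The table compares the bounds, omitting logarithms.

| Result | Criterion | Examples read | Single-example derivative evaluations |
|---|---|---|---|
| Flynn, stochastic | local | $\eta^{-4}$ | $\eta^{-4}$ |
| Theorem 4.3 | local (see §4.1) | $\eta^{-2}$ | $\eta^{-3}$ |
| Mu and Klabjan | Euclidean | $m$ | $m\,\varepsilon^{-2K}$ |
| Theorem 4.3 | Euclidean | $\min\{m,\varepsilon^{-2K}\}$ | $\min\{\sqrt m,\varepsilon^{-K}\}\,\varepsilon^{-2K}$ |
| Theorem 4.5 (four derivatives) | Euclidean | $m$ | $m\,\varepsilon^{-4K/3}$ |
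| Theorem 2.1 (lower bound, large $m$) | Euclidean | $\Omega(\varepsilon^{-2K})$ | |

The argument has three parts.

**Forced amplification.** We construct training sets on which every $\varepsilon$-solution amplifies changes in the first layer by a factor of order at least $\varepsilon^{-(K-1)}$. To find a solution, an algorithm must then estimate an average label to accuracy $\varepsilon^K$. The lower bound concerns an actual network and applies to every algorithm.

**Slowly varying norms.** A small change to Flynn's norms makes them control the derivatives in all directions, including those that mix layers. Gradient estimates can then be carried from one iterate to the next, and higher-order information can be used.

**Anchoring.** A weak quadratic penalty around $w(1)$ converts local accuracy of order $\varepsilon^K$ into Euclidean accuracy $\varepsilon$.

### 1.1 Outline

Section 2 presents the network behind the lower bound. Section 3 treats abstract families of norms, and Section 4 applies the results to networks. Section 5 discusses what remains open. The longer proofs are in the appendix.

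### 1.2 Related work

Duality maps for networks are developed further in [1]. Sharp stochastic bounds for a fixed non-Euclidean norm appear in [10, 21], under smoothness and noise hypotheses on the objective. Polynomial growth of network smoothness is used in [14, 19]. For the two-factor problem of low-rank adaptation, [18] obtains $O(\varepsilon^{-6})$ stochastic gradients by variance reduction, which agrees with our exponent $3K$ at $K=2$.

Our upper bounds adapt known tools.

- The recursive gradient estimator and normalized steps come from SARAH and SPIDER [16, 4].
- Uniform convergence of gradients over bounded parameter sets is studied in [13, 7, 22]. The distinction between examples read and gradients evaluated is emphasized in [6].
- Regularizing to obtain small gradients goes back to [3, 15].
- For functions with a globally Lipschitz third derivative, the exponent $4/3$ with tractable steps is due to Hinder [9], building on "convex until proven guilty" [2]. He and Zhang [8] attain it with a Newton-type method. Theorem 3.5 is a version for varying norms, and we do not claim that exponent as new.

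We know of no earlier lower bound on the number of examples needed for stationarity whose exponent grows with depth.

**Notation.** For matrices, $|\cdot|$ is the Frobenius norm. The parameter space is $\mathbb R^d$. For a $j$-linear form $M$, the number $\|M\|_w$ is the supremum of $|M(u_1,\dots,u_j)|$ over $\|u_1\|_w,\dots,\|u_j\|_w\le1$. For $j=1$ this is the dual norm. As in [5], a duality structure $\rho$ satisfies $\|\rho_w(\ell)\|_w=\|\ell\|_w$ and $\ell\cdot\rho_w(\ell)=\|\ell\|_w^2$. The notation $\tilde O$ hides logarithms of the inverse accuracy and the inverse failure probability.

## 2 Motivating example

Fix $K\ge2$. Consider the network with two inputs, two units in its first layer, and one unit in each later layer:
$$y(w;x)=\tanh\big(w_K\tanh(\cdots\tanh(w_2\tanh(w_1x))\cdots)\big).\tag{1}$$
Training sets have inputs $x_i\in[-1,1]^2$ and labels $z_i\in\{-1,1\}$, and $f_i(w)=(y(w;x_i)-z_i)^2$.

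**Theorem 2.1.** There are an initial point $w(1)$ and constants $c,\varepsilon_0>0$, depending only on $K$, such that the following hold for $0<\varepsilon\le\varepsilon_0$.

1. On some training set, every $\varepsilon$-solution satisfies $|w|\ge c/\varepsilon$.
2. Suppose a randomized algorithm reads at most $N$ examples and, on every training set, returns an $\varepsilon$-solution with probability at least $2/3$. Then $N\ge c\,\varepsilon^{-2K}$.

The algorithm may use unlimited computation and return arbitrarily large weights.

The data have a curved decision boundary, which prevents the first layer from becoming large. Examples placed at many distances from the boundary reward a sharper transition, and the other $K-1$ layers must supply it.

**Corollary 2.2.** On the training set of part 1, consider iterations $w(t+1)=w(t)-\alpha_t\nabla f(w(t))$. Suppose that, for fixed constants $c',C'>0$,
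$$0\le\alpha_t\le C'(1+|w(t)|)^{2-2K},\qquad f(w(t+1))\le f(w(t))-c'\alpha_t|\nabla f(w(t))|^2.$$
Then reaching $|\nabla f|\le\varepsilon$ takes $\Omega(\varepsilon^{-2K})$ steps.

The step rule of [14] satisfies the first condition by its definition, and the second by their one-step descent lemma. Their rate is therefore tight for their method, in the worst case over training sets.

## 3 Duality structure gradient descent at arbitrary accuracy

Fix $G\ge\max\{1,f(w(1))-\inf f\}$.

**Assumption 3.1.** For all $u$ and $w$ we have $|u|\le\|u\|_w$. There is a finite function $P$ such that $\|u\|_w\le P(R)|u|$ whenever $|w-w(1)|\le R$. There is $L\ge1$ such that
$$\tfrac12\|u\|_w\le\|u\|_{w'}\le2\|u\|_w\qquad\text{whenever }\|w'-w\|_w\le1/L.$$
In this situation we say that $w'$ is *near* $w$.

**Assumption 3.2.** Each $f_i$ is $C^2$. For all $i$, all $w$, and all $w'$ near $w$,
$$\|Df_i(w)-Df(w)\|_w\le L,\qquad\|D^2f_i(w')\|_w\le L.$$

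These hypotheses are stronger than the abstract ones in [5]. Section 4 verifies them for every network treated there.

The algorithm uses a *working set* $\mathcal S$, which is a list of $N$ indices. Write $\hat f=\frac1N\sum_{i\in\mathcal S}f_i$. Call $\mathcal S$ *accurate* if
$$\|D\hat f(w)-Df(w)\|_w\le\eta/8\qquad\text{whenever }|w-w(1)|\le4G/\eta.$$
The full training set is always accurate.

> **Algorithm 3.1: variance-reduced DSGD.** The inputs are $w(1)$, $\mathcal S$ and $\eta,\beta\in(0,1)$. Set
> $$h=\frac{\eta}{8L},\quad T=\Big\lfloor\frac{32LG}{\eta^2}\Big\rfloor+1,\quad E=\big\lceil\min\{\sqrt N,1/\eta\}\big\rceil,\quad b=\Big\lceil512E\log\frac{5^dT}{\beta}\Big\rceil.$$
> For $t=1,\dots,T$:
>
> 1. If $E$ divides $t-1$, set $g(t)=D\hat f(w(t))$. Otherwise draw a list $B(t)$ of $b$ independent uniform entries of $\mathcal S$, and set
> $$g(t)=g(t-1)+\frac1b\sum_{i\in B(t)}\big(Df_i(w(t))-Df_i(w(t-1))\big).$$
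> 2. If $\|g(t)\|_{w(t)}\le3\eta/4$, return $w(t)$.
> 3. Set $w(t+1)=w(t)-h\,\rho_{w(t)}(g(t))/\|g(t)\|_{w(t)}$.

**Theorem 3.3.** Let Assumptions 3.1 and 3.2 hold, and let $\mathcal S$ be accurate. With probability at least $1-\beta$, Algorithm 3.1 returns a local $\eta$-solution. It evaluates at most $N+T(\sqrt N+N\eta+2b)$ single-example gradients.

There is no noise floor, and no convexity parameter of the norms enters.

**Lemma 3.4.** Let Assumptions 3.1 and 3.2 hold, and put $R=4G/\eta$. A list of
$$N\ge\frac{2^{13}L^2}{\eta^2}\Big(d\log\Big(5+\frac{640LRP(R)}{\eta}\Big)+\log\frac1\beta\Big)$$
independent uniform indices is accurate with probability at least $1-\beta$.

In the batch setting, more smoothness gives a faster method.

**Theorem 3.5.** Let Assumption 3.1 hold for a family of inner-product norms, and let $f$ be $C^4$. Suppose that $\|D^jf(w')\|_w\le L$ for $j=2,3,4$ whenever $f(w)\le f(w(1))$ and $w'$ is near $w$. For $\eta\in(0,1)$, the deterministic method in §A.5 finds a local $\eta$-solution in $O(G(L/\eta)^{4/3})$ rounds. Each round uses one Hessian, $O(\log(2L/\eta))$ values and gradients of $f$, and $O(d^3\log(2L/\eta))$ further arithmetic operations.

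We next pass to the Euclidean norm.

**Proposition 3.6.** Let Assumption 3.1 hold and let $\varepsilon\in(0,1)$. Put
$$F(w)=f(w)+\frac{\varepsilon^2}{16G}|w-w(1)|^2,\qquad\eta=\frac{\varepsilon}{2P(4G/\varepsilon)}.$$
Every local $\eta$-solution for $F$ is an $\varepsilon$-solution for $f$. The hypotheses of Theorems 3.3 and 3.5 pass from $f$ to $F$, with the same $G$ and with $L+1$ in place of $L$.

*Proof.* If $F(w)\le F(w(1))$, then $f(w)\le f(w(1))$ and $|w-w(1)|\le4G/\varepsilon$. Hence
$$|\nabla f(w)|\le P(4G/\varepsilon)\,\|DF(w)\|_w+\frac{\varepsilon^2}{8G}|w-w(1)|\le\varepsilon.$$
For the last claim, add the penalty to every $f_i$. It is nonnegative, vanishes at $w(1)$, and cancels in $Df_i-Df$. Its Hessian has local norm at most $1$, and its higher derivatives vanish. ∎

## 4 Application to neural networks with multiple layers

Let $w=(w_1,\dots,w_K)$ be weight matrices of any compatible sizes. Set $y^0=x$ and $y^k=\sigma_k(w_ky^{k-1})$, with $\sigma_k$ applied entrywise. Let $f_i(w)=J_i(y^K(w;x_i))$, and take $G\ge\max\{1,f(w(1))\}$.

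**Assumption 4.1 (order $r$).** The inputs satisfy $\|x_i\|_\infty\le1$. Each $\sigma_k$ is $C^r$, with bounded derivatives of orders $1,\dots,r$. Each $J_i$ is nonnegative and $C^r$, with derivatives of orders $2,\dots,r$ bounded uniformly in $i$.

We say that the loss has *bounded slope* if $|\nabla J_i|$ is uniformly bounded on the possible network outputs. The setting of [5] has bounded activations, bounded targets and squared loss. It satisfies the assumption with $r=2$ and has bounded slope. Cross-entropy on logits also has bounded slope, even with unbounded activations.

The constants below do not depend on $m$ or on the particular data. For fixed $K$, those in Proposition 4.2 and Theorems 4.3 and 4.5 are polynomial in the widths, $G$, $|w(1)|$, the values $|\sigma_k(0)|$ and the assumed bounds.

### 4.1 Family of norms and duality structure

Put $M_k=\max\{1,|w_k|\}$. If all activations are bounded, let $p_k(w)=\prod_{j>k}M_j$. Otherwise let $p_k(w)=\prod_{j\ne k}M_j$. We use the two families
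$$\|u\|_w=\sum_kp_k(w)\|u_k\|\qquad\text{and}\qquad\|u\|_w=\Big(\sum_kp_k(w)^2|u_k|^2\Big)^{1/2}.\tag{2}$$
In the first, $\|\cdot\|$ is any of the operator norms used in [5], scaled to dominate the Frobenius norm. The duality structure of [5, Proposition 4.6] then makes Algorithm 3.1 update one greedily chosen layer per step.

In Flynn's setting, these norms agree with his up to constants when $K\le2$. For larger $K$ they agree wherever $|w_2|,\dots,|w_K|$ are bounded away from zero. Where a layer nearly vanishes ours can be larger, so the local criterion is weaker there. The Euclidean conclusions are unaffected.

**Proposition 4.2.** Both families in (2) satisfy Assumption 3.1, with $P(R)=C(1+R)^{K-1}$ and any $L\ge2K$. For a sufficiently large constant $L$:

1. Assumption 4.1 with $r=2$ and bounded slope implies Assumption 3.2.
2. Assumption 4.1 with $r=4$ implies the derivative bounds of Theorem 3.5.

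### 4.2 Stochastic analysis

**Theorem 4.3.** Let Assumption 4.1 hold with $r=2$ and bounded slope, and let $\eta,\varepsilon,\beta\in(0,1)$. From any initial point, each of the following holds with probability at least $1-2\beta$.

1. Algorithm 3.1 returns a local $\eta$-solution. It reads $\min\{m,\tilde O(\eta^{-2})\}$ examples and evaluates $\tilde O(\min\{\sqrt m,\eta^{-1}\}\,\eta^{-2})$ single-example gradients.
2. Applied to $F$, it returns an $\varepsilon$-solution for $f$. It reads $\min\{m,\tilde O(\varepsilon^{-2K})\}$ examples and evaluates $\tilde O(\min\{\sqrt m,\varepsilon^{-K}\}\,\varepsilon^{-2K})$ single-example gradients.

*Proof.* Use the sample from Lemma 3.4 or the full training set, whichever is smaller. Since $P$ is polynomial, $N=\min\{m,\tilde O(\eta^{-2})\}$. Both $N\eta$ and $b$ are then $\tilde O(\sqrt N)$, so Theorem 3.3 gives part 1. In Proposition 3.6 we have $\eta=\Theta(\varepsilon^K)$, which gives part 2. ∎

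**Corollary 4.4.** For tanh or logistic networks with squared loss and bounded targets, $O(\varepsilon^{-2K})$ examples suffice to find an $\varepsilon$-solution with probability $2/3$. For network (1), with the initial point of Theorem 2.1, the minimax number of examples is therefore $\Theta(\varepsilon^{-2K})$.

*Proof.* Consider the functions $(x,z)\mapsto D_w|y^K(w;x)-z|^2\cdot u$, indexed by $(w,u)$. Their subgraphs form a family definable in the real exponential field. That field is o-minimal [20], so the family has finite VC dimension [11]. This argument for sigmoidal networks comes from [12].

By §A.6, the functions with $\|u\|_w\le1$ are uniformly bounded. For a bounded VC-subgraph class, the expected uniform deviation of an $N$-sample mean is $O(N^{-1/2})$, uniformly over distributions [17, Theorems 2.6.7 and 2.14.1]. By Markov's inequality, $O(\eta^{-2})$ examples are accurate with probability at least $5/6$. Apply Theorem 3.3 to $F$ with $\beta=1/6$. The matching lower bound is Theorem 2.1. ∎

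### 4.3 Batch analysis

**Theorem 4.5.** Let Assumption 4.1 hold with $r=4$. From any initial point, an $\varepsilon$-solution can be found deterministically with $\tilde O(\varepsilon^{-4K/3})$ passes over the data and $\tilde O(m\,\varepsilon^{-4K/3})$ arithmetic operations. Here evaluating an activation, a loss, or one of their derivatives has unit cost.

*Proof.* Apply Theorem 3.5 to $F$, using the second family in (2) and $\eta=\Theta(\varepsilon^K)$. A Hessian costs $d$ Hessian–vector products. ∎

After $T$ passes this gives $|\nabla f|^2=\tilde O(T^{-3/(2K)})$, compared with $O(T^{-1/K})$ in [14]. The theorem covers the linear, tanh, logistic, softplus, GELU and SiLU activations, with squared or cross-entropy loss.

## 5 Discussion

Depth has an unavoidable statistical cost, and its exponent is exactly $2K$. When passes over the whole training set are affordable, the same exponent is tight for the gradient method of [14], but Theorem 4.5 shows that other methods can beat it.

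We have not determined the optimal number of single-example gradient evaluations. For large training sets its exponent lies between $2K$ and $3K$. We also have no lower bound for general batch methods. Our batch method forms Hessians, and we have not tested either method numerically.

# Appendix

## Proofs of main results

### A.1 Proof of Theorem 2.1

A *profile* is a function $q(x)=\tanh(b\cdot x)-\kappa\tanh(a\cdot x)$ with $a,b\in\mathbb R^2$ and $\kappa\in[0,1]$. Let
$$q^*(x)=\tanh x_2-\tfrac12\tanh x_1,$$
and let $\mathcal C$ be its zero curve. Let $x^\circ\approx(1,0.40)$ be the point of $\mathcal C$ with $x_1=1$.

Lemma A.1 below gives a finite set $\mathcal A\subset[-1,1]^2\setminus\mathcal C$ and constants $C_0\ge1$ and $t_0\in(0,\frac12)$ with the following property. Every profile with $qq^*>0$ on $\mathcal A$ satisfies
$$|a|+|b|\le C_0,\qquad|\partial_2q|,\ |\partial_2^2q|\le C_0,\qquad\partial_2q(x^\circ+te_2)\ge1/C_0\ \text{ for }|t|\le t_0.\tag{3}$$

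**Step 1: the data.** Let $\delta>0$ be a small rational constant depending only on $K$. Let $j^*\ge0$ be an integer chosen later, and let $\theta$ be rational with $0\le\theta\le\varepsilon\le\delta$. In Steps 1–3, constants do not depend on $\delta,j^*,\theta$ or $\varepsilon$.

Define a distribution $\mathcal D_\theta$ with three parts.

- The point $x^\circ$ has mass $\frac12$. Its label is $\pm1$, with mean $\theta$.
- For $0\le j\le j^*$, put $t_j=t_02^{-(K-1)j}$. The points $x_j^\pm=x^\circ\pm t_je_2$ have labels $\pm1$ respectively, and each has mass $\mu_j=\delta2^{j-j^*}$. Their total mass is less than $4\delta$.
- The remaining mass, which is at least $\frac14$, is spread equally over $\mathcal A$, with labels $\operatorname{sgn}q^*$.

All masses are rational, so $\mathcal D_\theta$ is the empirical distribution of a finite training set. Write $f^\theta$ for its loss. The point $x^\circ$ contributes $\frac12+\frac12y(x^\circ)^2-\theta y(x^\circ)$ to this loss.

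For $w(1)$ take $w_1=I$, $w_2=\omega(-\frac12,1)$, and $w_k=\omega$ for $k\ge3$. The output then has the sign of $q^*$. Choose the constant $\omega$ so large that each squared error on $\mathcal A$ is at most $\delta$. Then $f^\theta(w(1))\le\frac12+5\delta$.

**Step 2: the form of a solution.** Let $w$ be an $\varepsilon$-solution for $f^\theta$. The loss bound gives $y(x^\circ)^2\le12\delta$. It also bounds each squared error on $\mathcal A$ by $24|\mathcal A|\delta$. For small $\delta$, therefore, $zy\ge\frac12$ on $\mathcal A$.

For $k\ge2$, let $\omega_k>0$ be the largest absolute entry of $w_k$, and put $\Pi=\omega_2\cdots\omega_K$. Because tanh is odd, all signs can be moved into the first layer. This gives
$$y=H(v(x)),\qquad v=\Pi q,\qquad H=\tau_{c_K}\circ\cdots\circ\tau_{c_2},$$
where
$$\tau_c(v)=\frac{\tanh(cv)}c,\qquad c_k=\frac1{\omega_{k+1}\cdots\omega_K},\qquad c_K=1.$$
Here $q$ is a profile whose vectors $a,b$ are the rows of $w_1$, up to order and sign. It has the correct signs on $\mathcal A$, so (3) holds. On $\mathcal A$ we have $\frac12\le|y|\le\min\{1/c_k,2\Pi\}$. Hence $c_k\le2$ and $\Pi\ge\frac14$.

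Choose $k\ge2$ with $\omega_k\le\Pi^{1/(K-1)}$. The derivative of $y$ along the scaling $w_k\mapsto(1+s)w_k$ is $S(v)$, where
$$S=H'U/U',\qquad U=\tau_{c_{k-1}}\circ\cdots\circ\tau_{c_2},$$
and $U$ is the identity if $k=2$. Both $H$ and $U$ are odd and increasing, and they are concave on $[0,\infty)$. Thus $S(v)$ has the sign of $v$, and $|S(v)|\ge|v|H'(v)$. Also $|H(v)|\le\min\{1,|v|\}$.

With $\tau_0(v)=v$, the functions $H$ and $S$ are jointly smooth in $v$ and $(c_2,\dots,c_K)\in[0,2]^{K-1}$. They satisfy $H'(0)=S'(0)=1$ and $H''(0)=0$. By compactness there is $\bar v\in(0,1]$, depending only on $K$, such that
$$\tfrac12\le H'\le1,\qquad|H''|\le1,\qquad\tfrac12\le S'\le2\qquad\text{on }[-\bar v,\bar v].$$
For small $\delta$, it follows that $v^\circ=v(x^\circ)$ satisfies $|v^\circ|\le8\sqrt\delta$.

The derivative of $y$ along the shear $w_1\mapsto w_1(I+se_2e_1^{\mathsf T})$ is $\Pi H'(v)\psi$, where $\psi=x_1\partial_2q$. The scaling direction has length at most $\sqrt2\,\omega_k$, and the shear direction has length at most $C_0$. So $|\nabla f^\theta(w)|\le\varepsilon$ implies
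$$\mathbb E[(z-H(v))S(v)]\le\varepsilon\Pi^{1/(K-1)},\tag{4}$$
$$\big|\mathbb E[(z-H(v))H'(v)\psi]\big|\le2C_0\varepsilon.\tag{5}$$

**Step 3: combining the two conditions.** Put $s_j=\Pi t_j$ and $v_j^\pm=v(x_j^\pm)$. By (3),
$$s_j/C_0\le\pm(v_j^\pm-v^\circ)\le C_0s_j.$$
Let $s_*=\min\{\bar v/(2C_0),\,1/(16C_0^3)\}$ and $a_*=s_*/(2C_0)$, and require $8\sqrt\delta\le a_*$. Call an index $j$ *inner* if $s_j\le s_*$. Call the points $x_j^\pm$ with $s_j>s_*$, together with all points of $\mathcal A$, *outer*. Writing $\mu$ for the mass of a point, define
$$X=\sum_{\text{outer}}\mu\,(1-|H(v)|)H'(v)+\sum_{j\text{ inner}}\mu_js_j.$$

*Outer points.* These satisfy $zv\ge a_*$. Each contributes at least $a_*$ times its term of $X$ to (4). Its contribution to (5) has absolute value at most $C_0$ times that term.

*Inner pairs.* Here $|v_j^\pm|\le|v^\circ|+C_0s_j\le\bar v$. The pair contributes to (4) the amount
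$$\begin{aligned}\mu_j\big[S(v_j^+)-S(v_j^-)-(HS)(v_j^+)-(HS)(v_j^-)\big]&\ge\mu_j\Big[\frac{s_j}{C_0}-4(|v^\circ|+C_0s_j)^2\Big]\\&\ge\mu_j\Big[\frac{s_j}{2C_0}-8(v^\circ)^2\Big].\end{aligned}$$
Its contribution to (5) is
$$\mu_j\big[(H'\psi)_+-(H'\psi)_--(HH'\psi)_+-(HH'\psi)_-\big],$$
where the subscripts denote evaluation at $x_j^\pm$. By (3), $|H''|\le1$ and $t_j\le4s_j$, this has absolute value at most $C\mu_j(s_j+|v^\circ|)$.

*The point $x^\circ$.* It contributes at least $-(v^\circ)^2-\varepsilon$ to (4). Its contribution to (5) has absolute value at least $(|v^\circ|/2-\theta)/(4C_0)$.

Inequality (5) now gives $|v^\circ|\le C(X+\varepsilon+\delta|v^\circ|)$. For small $\delta$ we obtain $|v^\circ|\le C(X+\varepsilon)$, and hence $(v^\circ)^2\le C\sqrt\delta\,(X+\varepsilon)$. Inequality (4) gives
$$a_*X\le\varepsilon\Pi^{1/(K-1)}+\varepsilon+C(v^\circ)^2.$$
Fix $\delta$ small enough to absorb the multiple of $X$ on the right. Since $\Pi\ge\frac14$,
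$$X\le C_1\varepsilon\,\Pi^{1/(K-1)}.\tag{6}$$

**Step 4: the amplification is large.** Suppose that an inner index exists, and let $j$ be the least one. Then $s_{**}\le s_j\le1$, where $s_{**}=\min\{t_0/4,\,2^{1-K}s_*\}$. Moreover,
$$2^j=(\Pi t_0/s_j)^{1/(K-1)}\ge t_0\Pi^{1/(K-1)}.$$
Therefore $X\ge\mu_js_j\ge s_{**}t_0\delta\,2^{-j^*}\Pi^{1/(K-1)}$.

Choose $j^*$ to be the largest integer with $s_{**}t_0\delta2^{-j^*}>C_1\varepsilon$. This choice does not depend on $w$ or $\theta$, and it is nonnegative for small $\varepsilon$. An inner index would now contradict (6). So $s_{j^*}>s_*$, and since $2^{j^*}=\Theta(1/\varepsilon)$,
$$\Pi\ge c\,\varepsilon^{-(K-1)}.\tag{7}$$
Part 1 follows from $|w|\ge\Pi^{1/(K-1)}$.

**Step 5: testing.** We have $\nabla f^0(w)-\nabla f^\theta(w)=\theta\,\nabla_wy(w;x^\circ)$. At any $\varepsilon$-solution, the shear direction shows that $|\nabla_wy(w;x^\circ)|\ge\Pi/(2C_0^2)$. By (7), there is a rational $\theta=\Theta(\varepsilon^K)$ for which the two gradients differ by more than $2\varepsilon$ at every such point. Since $K\ge2$, we have $\theta\le\varepsilon$ for small $\varepsilon$. Thus $f^0$ and $f^\theta$ have no common $\varepsilon$-solution.

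We finish with Le Cam's two-point method. Realize both distributions by training sets of the same size $m$, in uniformly random order. Reading $N$ distinct entries, even adaptively, is then sampling without replacement. This is within total variation distance $N^2/m$ of independent sampling.

We have $\mathrm{KL}(\mathcal D_\theta\|\mathcal D_0)\le\chi^2(\mathcal D_\theta\|\mathcal D_0)=\theta^2/2$. The algorithm succeeds on both sets with probability at least $2/3$, so Pinsker's inequality gives
$$\tfrac13\le\tfrac12\theta\sqrt N+2N^2/m.$$
Letting $m\to\infty$ by repeating the examples yields $N\ge4/(9\theta^2)=\Omega(\varepsilon^{-2K})$. ∎

### A.2 Proof of Corollary 2.2

The descent condition gives $\sum_t\alpha_t|\nabla f(w(t))|^2\le C$. In particular, the steps have bounded length.

If $|\nabla f(w(T))|\le\varepsilon$, then $w(T)$ is an $\varepsilon$-solution, so $|w(T)|\ge R:=c/\varepsilon$. For small $\varepsilon$ there is a last time $t_1<T$ with $|w(t_1)|\le R/2$. By Cauchy–Schwarz,
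$$R/2-C\le\sum_{t_1<t<T}\alpha_t|\nabla f(w(t))|\le C\,(TR^{2-2K})^{1/2}.$$
Hence $T=\Omega(R^{2K})$. ∎

### A.3 Proof of Theorem 3.3

Fix $t\le T$. Let $t_0\le t$ be the last time at which the full gradient of $\hat f$ is scheduled, and condition on the history up to $\bar w=w(t_0)$. By induction, each step between $t_0$ and $t$ has $\bar w$-length at most $2h$, and the iterates stay near $\bar w$, because $2h(E-1)\le1/(4L)$.

Each sampled gradient difference therefore has $\bar w$-norm at most $2Lh=\eta/4$. So $g(t)-D\hat f(w(t))$ is a sum of at most $Eb$ martingale differences, each of $\bar w$-norm at most $\eta/(2b)$. We set these differences to zero after termination.

For a fixed $u$ with $\|u\|_{\bar w}\le1$, Azuma's inequality shows that the sum, applied to $u$, exceeds $\eta/32$ with probability at most $e^{-b/(512E)}$. The unit ball has a $\frac12$-net of at most $5^d$ points. Hence, except with probability $\beta/T$, the sum has $\bar w$-norm at most $\eta/16$, and so $w(t)$-norm at most $\eta/8$.

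We also have $|w(t)-w(1)|\le(T-1)h\le4G/\eta$. By accuracy of $\mathcal S$ and a union bound, with probability at least $1-\beta$,
$$\|g(t)-Df(w(t))\|_{w(t)}\le\eta/4$$
at every iteration performed. On this event each step satisfies
$$f(w(t+1))\le f(w(t))-\frac{h\eta}2+\frac{Lh^2}2\le f(w(t))-\frac{\eta^2}{32L}.$$
There cannot be $T$ such steps. The algorithm therefore returns a point, and that point is a local $\eta$-solution.

The number of gradients is at most $N(T/E+1)+2bT$, and $N/E\le\sqrt N+N\eta$. ∎

### A.4 Proof of Lemma 3.4

Cover the ball $|w-w(1)|\le R$ by a Euclidean net of spacing $r_0=\eta/(64LP(R))$, using at most $(1+2R/r_0)^d$ of its points. At each net point $\bar w$, take a $\frac12$-net of the unit ball of $\|\cdot\|_{\bar w}$ with at most $5^d$ points.

For each resulting pair $(\bar w,u)$, Hoeffding's inequality gives
$$\Pr\big[(D\hat f-Df)(\bar w)\cdot u>\eta/64\big]\le\exp\big(-N\eta^2/(2^{13}L^2)\big).$$
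With probability at least $1-\beta$, therefore, $\|(D\hat f-Df)(\bar w)\|_{\bar w}\le\eta/32$ at all net points.

Every $w$ in the ball has a net point with $\|w-\bar w\|_{\bar w}\le\eta/(64L)$. By the Hessian bound, moving from $\bar w$ to $w$ adds at most $\eta/32$ to the error. Changing to the norm at $w$ costs a factor of two. ∎

### A.5 Proof of Theorem 3.5

Put $r=(\eta/(2L))^{1/3}$ and $\Delta=(r^2/8000)^2$. At the current point $w$, choose a linear map $B$ with $\|Bv\|_w=|v|/L$, and set $\Phi(v)=f(w+Bv)-f(w)$. On the unit ball, the derivatives of $\Phi$ of orders $2,3,4$ have norm at most $1$.

We describe a round that has one of two outcomes:

- It finds $v$ with $\Phi(v)\le-\Delta$. The next round starts from $w+Bv$.
- It finds $v$ with $|v|\le1$, $\Phi(v)\le0$ and $|\nabla\Phi(v)|\le r^3$. Then $w+Bv$ is a local $\eta$-solution, since $2Lr^3=\eta$.

There are at most $G/\Delta+1$ rounds, as claimed.

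Write $g=\nabla\Phi(0)$, $Q=\nabla^2\Phi(0)$ and $\mathcal T=D^3\Phi(0)$. The tensor $\mathcal T$ is used only in the analysis. If $Q+r^2I$ is not positive definite, a symmetric factorization gives a unit vector $e$ with $e^{\mathsf T}Qe\le-r^2$. The mean of $\Phi(re)$ and $\Phi(-re)$ is at most $-r^4/2+r^4/24$, so one of these points ends the round.

Otherwise put $A=Q+2r^2I$ and $|v|_A^2=v^{\mathsf T}Av$. Then $r^2I\preceq A\preceq3I$.

**Probes.** To *probe* a vector $p\ne0$, evaluate $\Phi(tsp/|p|_A)$ for $t\in\{\pm1,\pm\frac12\}$ and $s\in\{\sqrt\Delta,r^2\}$. End the round if any value is at most $-\Delta$. If the round continues, then
$$|g\cdot p|\le4\sqrt\Delta\,|p|_A,\qquad|\mathcal T(p,p,p)|\le36|p|_A^3/r^2.\tag{8}$$
To see this, scale $p$ so that $|p|_A=s$, and put $\alpha=g\cdot p$ and $\alpha'=\mathcal T(p,p,p)/6$. Since $|p|^4\le s^4/r^4\le s^2$, Taylor's theorem gives $\Phi(tp)\le\alpha t+\alpha't^3+s^2t^2$ for $|t|\le1$. All four probed values exceed $-s^2$. Hence $|\alpha+\alpha'|\le2s^2$ and $|4\alpha+\alpha'|\le10s^2$, so $|\alpha|\le4s^2$ and $|\alpha'|\le6s^2$. The two choices of $s$ give (8).

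**Iteration.** Set $v_0=0$ and
$$v_{k+1}=v_k-A^{-1}\big(\nabla\Phi(v_k)+2r^2v_k\big),\qquad\xi_k=v_{k+1}-v_k.$$
Assume from now on that no probe ends the round. Probe $v_1=-A^{-1}g$. By (8), $\nu:=|v_1|_A\le r^2/2000$.

For $k=1,\dots,k^*=\lceil\log_4(1/r)\rceil$, let $p_1,p_2,p_3$ be the $A$-normalizations of $v_k+v_{k-1}$, $\xi_{k-1}$ and $\xi_k$. Probe the four vectors $\pm p_1\pm p_2+p_3$. Whenever a vector is zero, the bound needed from it is trivial and the probe is skipped. Polarization and (8) give
$$|\mathcal T(p_1,p_2,p_3)|\le\frac{4\cdot27\cdot36}{24r^2}=\frac{162}{r^2}.$$

Write $\nabla\Phi(v)=g+Qv+\frac12\mathcal T(v,v,\cdot)+\mathcal R(v)$, where $\|D\mathcal R(v)\|\le|v|^2/2$. If $|v_k|_A,|v_{k-1}|_A\le2\nu$, then
$$\begin{aligned}|\xi_k|_A^2&=-\tfrac12\mathcal T(v_k+v_{k-1},\xi_{k-1},\xi_k)-(\mathcal R(v_k)-\mathcal R(v_{k-1}))\cdot\xi_k\\&\le\Big(\frac{324\nu}{r^2}+\frac{2\nu^2}{r^4}\Big)|\xi_{k-1}|_A|\xi_k|_A\le\tfrac14|\xi_{k-1}|_A|\xi_k|_A.\end{aligned}$$
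By induction, $|\xi_k|_A\le4^{-k}\nu$ and $|v_{k+1}-v_1|_A\le\nu/3$. In particular, all iterates lie in the unit ball.

Finally, probe $v=v_{k^*}$. We have
$$|\nabla\Phi(v)|\le|A\xi_{k^*}|+2r^2|v|\le(\sqrt3+4)r\nu\le r^3.$$
By Taylor's theorem and (8),
$$\Phi(v)\le\tfrac12|v-v_1|_A^2-\tfrac12\nu^2+\frac{48\nu^3}{r^2}+\frac{\nu^4}{r^4}\le0.$$
This is the second outcome. The round uses one Hessian and $O(k^*)$ values, gradients and linear solves. ∎

### A.6 Proof of Proposition 4.2

Each $p_k$ is a product of at most $K-1$ factors $M_j\ge1$. This gives $|u|\le\|u\|_w$ and the stated function $P$. If $w'$ is near $w$, each $M_j$ changes by a factor of at most $1+1/L$ in either direction. For $L\ge2K$ we have $(1+1/L)^{K-1}\le2$. This proves Assumption 3.1.

Put $Y_0=1$. For $k\ge1$, put $Y_k=1$ if all activations are bounded, and $Y_k=M_1\cdots M_k$ otherwise. Then $|y^k|\le CY_k$. For a direction $u$, define
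$$Z_0=0,\qquad Z_k=M_kZ_{k-1}+Y_{k-1}|u_k|.$$
Thus $Z_K=\sum_kp_k(w)|u_k|\le\sqrt K\,\|u\|_w$.

Let a superscript $(j)$ denote the $j$th derivative along $w+tu$ at $t=0$. We claim that $|(y^k)^{(j)}|\le CZ_k^j$ for $1\le j\le r$. This is clear for $k=0$. The pre-activation $a^k=w_ky^{k-1}$ satisfies
$$(a^k)^{(j)}=w_k(y^{k-1})^{(j)}+j\,u_k(y^{k-1})^{(j-1)}.$$
By the induction hypothesis and $M_k,Y_{k-1}\ge1$, its norm is at most $CZ_k^j$. By Faà di Bruno's formula, $(y^k)^{(j)}$ is a sum of entrywise products of a bounded derivative of $\sigma_k$ with derivatives of $a^k$ whose orders add to $j$. Since $|a\odot b|\le|a||b|$, the claim follows.

One more application of the chain rule, followed by polarization, gives
$$\|D^jf_i(w)\|_w\le C\big(1+|\nabla J_i(y^K(w;x_i))|\big),\qquad1\le j\le r.$$
Changing to the norm at a nearby point costs a factor of at most $2^j$. With bounded slope, part 1 follows.

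For part 2, a nonnegative function with bounded Hessian satisfies $|\nabla J_i|\le C\sqrt{J_i}$. By the claim with $j=1$, the output changes by at most $C$ between $w$ and any $w'$ near $w$. Hence, if $f(w)\le f(w(1))$,
$$\frac1m\sum_i|\nabla J_i(y^K(w';x_i))|\le C\big(1+\sqrt{f(w)}\big)\le C(1+\sqrt G).$$
Averaging the derivative bounds over $i$ completes the proof. ∎

## Auxiliary results

**Lemma A.1.** There are a finite set $\mathcal A\subset[-1,1]^2\setminus\mathcal C$ and constants $C_0\ge1$ and $t_0\in(0,\frac12)$ such that every profile with $qq^*>0$ on $\mathcal A$ satisfies (3).

*Proof.* It suffices to bound $|a|+|b|$ from above and $\partial_2q(x^\circ)$ from below by positive constants. The other assertions then follow by enlarging $C_0$ and taking $t_0$ small.

Enumerate the rational points of $[-1,1]^2\setminus\mathcal C$. If the lemma fails, there are profiles $q_n$ with the correct strict signs at the first $n$ points, such that $|a_n|+|b_n|>n$ or $\partial_2q_n(x^\circ)<1/n$. We show that a subsequence of their parameters converges to those of a profile with $\partial_2q(x^\circ)>0$, which is a contradiction. We pass to subsequences freely.

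By the intermediate value theorem, every point of $\mathcal C_0=\mathcal C\cap[-1,1]^2$ is a limit of zeros of $q_n$.

For $\kappa<1$, a profile has the sign of $b\cdot x-\Gamma_\kappa(a\cdot x)$, where
$$\Gamma_\kappa(u)=\operatorname{artanh}(\kappa\tanh u),\qquad\Gamma_\kappa''(u)=-\frac{\kappa\zeta\sinh2u}{(1+\zeta\sinh^2u)^2},\qquad\zeta=1-\kappa^2.$$
In particular, $\mathcal C$ is the graph of $\Gamma_{1/2}$. It is analytic, symmetric about the origin, and contained in a horizontal strip. Its curvature vanishes only at the origin.

*The zero sets are curved.* If $\kappa_n\in\{0,1\}$, the zero set of $q_n$ is a line. If $a_n$ and $b_n$ are linearly dependent, it consists of at most three lines, because $\Gamma_\kappa$ is odd and, for $0<\kappa<1$, strictly concave on $(0,\infty)$. Three lines cannot approach seven points of $\mathcal C_0$ of which no three are collinear. So for large $n$, the vectors $a_n,b_n$ are independent and $0<\kappa_n<1$.

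Put $A_n=|a_n|$. Choose orthonormal coordinates $(s,t)$, depending on $n$, in which $a_n\cdot x=A_ns$. Write $b_n\cdot x=(t-\lambda_ns)/\nu_n$. The zero set of $q_n$ is then the graph of
$$\phi_n(s)=\lambda_ns+\nu_n\Gamma_{\kappa_n}(A_ns).$$
We may assume that the coordinate frames converge. In the limiting frame, some arc of $\mathcal C_0$ is the graph of an analytic function $\phi$ with $\phi''\ne0$, over a bounded open interval $I$ whose closure lies in $(0,\infty)$.

We may also assume that the $\phi_n$ are all convex or all concave on $(0,\infty)$. Their graphs approach every point of the arc, so they are locally equi-Lipschitz on $I$ and converge there to $\phi$. By convexity their derivatives converge too. Thus, for each compact interval $I'\subset I$ of positive length,
$$\int_{I'}\phi_n''\longrightarrow\int_{I'}\phi''\ne0.\tag{9}$$
With $\zeta_n=1-\kappa_n^2$, we have
$$\phi_n''=-2\nu_nA_n^3\kappa_n\zeta_n\,k_n,\qquad k_n(s)=\frac{\sinh(2A_ns)}{2A_n\,(1+\zeta_n\sinh^2(A_ns))^2}.\tag{10}$$

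*The sequence $A_n$ is bounded.* Suppose that $A_n\to\infty$, and define $s_n$ by $\zeta_ne^{2A_ns_n}=1$. On $I$, the function $k_n$ is within fixed factors of a multiple of $e^{-2A_n|s-s_n|}$. Assume that $s_n$ converges in $[0,\infty]$. Take two disjoint compact intervals in $I$ lying strictly on the same side of the limit. The ratio of the integrals of $k_n$ over them tends to $0$ or $\infty$, contrary to (9).

So we may assume that $A_n\to A\in[0,\infty)$ and $\zeta_n\to\zeta\in[0,1]$. Then $k_n$ converges uniformly on $I$ to the corresponding function $k$, with $k(s)=s$ if $A=0$. By (9), $\phi''$ is a nonzero multiple of $k$. Hence $\phi$ extends analytically to $\mathbb R$. By analytic continuation, $t=\phi(s)$ holds on all of $\mathcal C$.

*The cases $A=0$ and $\zeta=0$ are impossible.* In these cases $\phi$ is a cubic, or an affine function plus a nonzero multiple of $\sinh2As$. Its graph then meets every strip in a bounded set. But $\mathcal C$ is unbounded and lies in a strip.

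*The case $A>0$, $\zeta=1$ is impossible.* Here $\phi$ is an affine function plus a nonzero multiple of $\tanh As$. Since $0\in\mathcal C$, the function $\tanh As$ agrees on $\mathcal C$ with a nonzero linear form. That form is bounded on $\mathcal C$, so it equals $cx_2$ for some $c\ne0$.

Write $As=\ell_1x_1+\ell_2x_2$. On $\mathcal C$ we have $x_1=\operatorname{artanh}(2\tanh x_2)$. Differentiating the identity $\operatorname{artanh}(cx_2)=\ell_1x_1+\ell_2x_2$ gives
$$\frac{c}{1-c^2x_2^2}=\frac{2\ell_1}{1-3\sinh^2x_2}+\ell_2.$$
Both sides extend meromorphically to $\mathbb C$. The right side has period $i\pi$, while the left side is a nonconstant rational function. This is a contradiction.

Therefore $A>0$ and $0<\zeta<1$. By (9) and (10), $\nu_n$ has a finite nonzero limit. Then $\lambda_n$ converges, because $\phi_n$ does. So the parameters converge to those of a profile $q$ with independent $a,b$ and $0<\kappa<1$.

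The gradient of such a profile never vanishes. Since $q=0$ on $\mathcal C_0$, whose tangent at $x^\circ$ is not vertical, we get $\partial_2q(x^\circ)\ne0$. Finally, $q\ge0$ at the rational points of the square directly above $x^\circ$. Hence $\partial_2q(x^\circ)>0$. ∎
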